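# Two-Stage Lasso Estimation with Many Endogenous Regressors: Additive Error Bounds and Their Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage Lasso regresses each of $p$ endogenous regressors on $d$ instruments and then runs a Lasso on the fitted values. Let $k_1$ and $k_2$ be the sparsity levels of the two stages. For coefficients of bounded $l_1$-norm, the $l_2$-error bounds of Zhu (2013) and later work are at best of order $\sqrt{k_1k_2\log\max(d,p)/n}$. I show that the same estimator, with a smaller penalty, attains $\sqrt{(k_1+k_2)\log\max(d,p)/n}$. The result requires no first-stage support recovery and no sample-size condition involving the product $k_1k_2$. Under approximate sparsity it improves the exponent of $n$. With common instruments and first-stage coefficients of bounded $l_1$-norm, $k_1$ disappears from the bound. Two lower bounds show that the new rates are sharp. The first allows any second stage after a conservatively tuned first stage. The second allows any accurate equation-by-equation first stage before the Lasso.

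## 1 Introduction

This paper determines how accurately the two-stage Lasso estimates a linear model with many endogenous regressors. The main equation is
$$y_i=\mathbf x_i^T\beta^*+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $\mathbf x_i\in\mathbb R^p$ may be correlated with $\epsilon_i$. Regressor $j$ has instruments $\mathbf z_{ij}\in\mathbb R^d$ and a first-stage equation
$$x_{ij}=\mathbf z_{ij}^T\pi_j^*+\eta_{ij},\qquad j=1,\dots,p.\tag{2}$$
Both $p$ and $d$ may exceed $n$, and different equations may share instruments.

**Assumption 1.1**: The observations are i.i.d. with mean zero, and $\mathbb E(\mathbf z_{ij}\epsilon_i)=\mathbb E(\mathbf z_{ij}\eta_{ij'})=0$ for all $j,j'$.

Let $\hat X$ be the $n\times p$ matrix of first-stage fitted values $\mathbf z_{ij}^T\hat\pi_j$. The high-dimensional two-stage least squares (2SLS) estimator is
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \frac1{2n}|y-\hat X\beta|_2^2+\lambda_n|\beta|_1.\tag{3}$$
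Suppose that each $\pi_j^*$ has at most $k_1$ non-zero entries and that $\beta^*$ has at most $k_2$. Write
$$\ell=\log\max(d,p),\qquad r_n=\sqrt{k_1\ell/n},$$
so that $r_n$ is the error of a first-stage Lasso. Zhu (2013, Theorem 3.3) obtains
$$|\hat\beta-\beta^*|_2\lesssim\sqrt{k_2}\,|\beta^*|_1r_n+(\sigma_\epsilon+|\beta^*|_1)\sqrt{k_2\log p/n}\tag{4}$$
when every first-stage support is recovered. Without support recovery, Zhu's Theorem 3.2 has another factor $\sqrt{k_1}$ in the first term and requires $n\gtrsim k_1^2k_2^2\ell$. That paper raises the question of sharper upper bounds and of lower bounds.

Later versions (Zhu, 2015, 2018) relax exact sparsity. Lin, Feng, and Li (2015, Theorem 2) study common instruments with $l_1$-bounded coefficients in both stages. They obtain an $l_1$-error of order $k_2r_n$, the counterpart of (4). Gold, Lederer, and Tao (2020) build inference on the same estimator, and Niu, Gu, and Li (2022) allow an additive nonparametric first stage. As far as I know, all existing analyses take $\lambda_n$ to be at least of the order of the first-stage error, and so multiply that error by $\sqrt{k_2}$.

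I show that the penalty only has to dominate the *square* of the first-stage error. The errors of the two stages then add. The table gives the order of $(n/\ell)|\hat\beta-\beta^*|_2^2$ when $\sigma_\epsilon$ is bounded and the new error bound tends to zero.

| Setting | Bound (4) | This paper |
|---|---|---|
| $\beta^*$ bounded in $l_1$-norm (Theorem 3.2) | $k_1k_2$ | $k_1+k_2$ |
| Bounded entries of $\beta^*$; instruments and errors weakly dependent across equations (Theorem 3.3) | $k_1k_2^3$ | $k_2(k_1+k_2)$ |
| Common instruments; $\beta^*$ and all $\pi_j^*$ bounded in $l_1$-norm (Theorem 3.5) | $k_1k_2$ | $k_2$ |

I also prove lower bounds around a given coefficient vector. They identify the norm of $\beta^*$ that must multiply $r_n$. This norm moves from $l_2$ to $l_1$ as the instruments of different equations become more dependent.

The closest precedent for the upper bounds is Rosenbaum and Tsybakov (2010), who consider a design observed with entrywise error $\delta$. For a noiseless response, their matrix uncertainty selector has error of order $\delta|\beta^*|_1$ (their Theorem 1). With noise, their bound acquires the factor $\sqrt{k_2}$ (their Theorem 3). I use their device of bounding the $l_1$-error by a multiple of $|\beta^*|_1$. Herman and Strohmer (2010) treat a design perturbation as bounded noise in basis pursuit. Separating an approximation error from the noise is standard in Lasso theory (Bickel, Ritov, and Tsybakov, 2009; Belloni, Chen, Chernozhukov, and Hansen, 2012).

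A different line of work uses the sample moments between the instruments and $y-X\beta$ (Gautier and Tsybakov, 2011; Belloni, Hansen, and Newey, 2017). Under sensitivity conditions, which are not imposed here, those estimators reach the rate $\sqrt{k_2\ell/n}$. They are not functions of $(y,\hat X)$, and my lower bounds do not apply to them.

Section 2 fixes notation. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Section 6.

## 2 Background, notation and definitions

**Notation.** For a vector $v$, $|v|_q$ is its $l_q$-norm, $J(v)$ its support, $|v|_0$ the size of the support, and $v_S$ its restriction to $S$. For $v\in\mathbb R^n$, let $\|v\|_n=|v|_2/\sqrt n$. The standard basis vectors are $e_l$. For a matrix, $|A|_\infty$ is the largest absolute entry and $\|A\|_\infty$ the largest absolute row sum. Let $\mathbb K(s,m)=\{v\in\mathbb R^m:|v|_0\le s,\ |v|_2\le1\}$.

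Stacking observations, equation (2) reads $X_j=Z_j\pi_j^*+\eta_j$. The matrix $X^*$ has columns $Z_j\pi_j^*$. With $D=\hat X-X^*$ and the reduced-form error $u=\epsilon+\sum_j\beta_j^*\eta_j$,
$$y=\hat X\beta^*-D\beta^*+u.\tag{5}$$

The constants $c,C$, and those in $\lesssim$, depend only on the quantities $\sigma_\eta,\sigma_Z,\sigma_{X^*},\lambda_{\min}(\Sigma_{X^*}),c_0$ defined below. For a penalty, $\lambda\asymp t$ means $Ct\le\lambda\le C't$ with $C$ large enough. Subsequent constants may then also depend on $C'$.

**Definition 1**: A random vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E\exp(t^T\xi)\le\exp(\sigma^2|t|_2^2/2)$ for all $t$.

The next quantity is the usual cost of an $l_1$-penalty for a vector that need not be exactly sparse (cf. Negahban, Ravikumar, Wainwright, and Yu, 2012).

**Definition 2**: $\Psi(\lambda)=\min_{S\subseteq\{1,\dots,p\}}\big\{\lambda\sqrt{|S|}+\sqrt{\lambda|\beta^*_{S^c}|_1}\big\}$.

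The function $\Psi$ is non-decreasing and $\Psi(\lambda)/\lambda$ is non-increasing, so $\Psi$ is subadditive. Take $S$ equal to $J(\beta^*)$, $\emptyset$, and $\{j:|\beta_j^*|>\lambda\}$ in turn. This gives
$$\Psi(\lambda)\le\min\Big\{\lambda\sqrt{k_2},\ \sqrt{\lambda|\beta^*|_1},\ 2\sqrt R\,\lambda^{1-q/2}\Big\}\tag{6}$$
whenever $\sum_j|\beta_j^*|^q\le R$ with $q\in[0,1]$, where $0^0=0$.

**Definition 3**: For $\omega\ge1$,
$$|\beta|_{[\omega]}=\min_b\big\{|b|_1+\omega|\beta-b|_2\big\}=\max\big\{\varrho^T\beta:|\varrho|_\infty\le1,\ |\varrho|_2\le\omega\big\}.\tag{7}$$

This is the $K$-functional of interpolation theory, and the second equality is norm duality. It satisfies $|\beta|_2\le|\beta|_{[\omega]}\le\min(|\beta|_1,\omega|\beta|_2)$. It equals $|\beta|_1$ when $\omega^2\ge|\beta|_0$, and I set $|\beta|_{[\infty]}=|\beta|_1$.

## 3 High-dimensional 2SLS estimation

The standard analysis regards all of $u-D\beta^*$ in (5) as noise. That forces $\lambda_n\gtrsim|\beta^*|_1r_n$, and every active coefficient is shrunk by this amount. The following deterministic lemma treats the two parts separately.

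**Lemma 3.1** (General upper bound). Let $y=\hat X\beta^*+\zeta+u$ with $\|\zeta\|_n\le a$, and let $\lambda_n\ge2|\hat X^Tu/n|_\infty$ be positive. For any solution of (3), put $v=\hat\beta-\beta^*$ and $H=\sum_j\min(|v_j|,|\beta_j^*|)$. Then
$$\|\hat Xv\|_n^2+2\lambda_n|v|_1\le4a^2+8\lambda_nH.\tag{8}$$
Suppose further that, for some $\kappa\in(0,1]$ and $\tau\ge0$,
$$\kappa|b|_2\le\|\hat Xb\|_n+\tau|b|_1\quad\text{for all }b\in\mathbb R^p,\tag{9}$$
and that either $\tau|\beta^*|_1\le a$ or $\tau\sqrt{k_2}\le\kappa/16$. Then
$$\kappa|v|_2\le12a+\frac{16}{\kappa}\Psi(\lambda_n)+\frac{4\tau a^2}{\lambda_n}.\tag{10}$$

A penalty of size $\tau a$ makes the last term comparable to the first. Under the alternative $\tau|\beta^*|_1\le a$, the matrix $\hat X$ need not satisfy a restricted eigenvalue condition of order $k_2$.

### 3.1 Estimation consistency

**Assumption 3.1**: $p,d\ge2$, $|\beta^*|_0\le k_2$, and $k_1$ is a positive integer with $r_n\le1$. The value $k_2=p$ is allowed.

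**Assumption 3.2**: $\epsilon_i$, $\eta_{ij}$, $\mathbf z_{ij}$ and $u_i$ are sub-Gaussian with positive parameters $\sigma_\epsilon$, $\sigma_\eta$, $\sigma_Z$ and $\sigma_u$.

**Assumption 3.3**: The rows of $X^*$ are $\sigma_{X^*}$-sub-Gaussian, and their covariance satisfies $\lambda_{\min}(\Sigma_{X^*})>0$.

**Assumption 3.4**: For all $v_1,\dots,v_p\in\mathbb K(k_1,d)$, the vector $(\mathbf z_{ij}^Tv_j)_{j\le p}$ is $\sigma_W$-sub-Gaussian, where $\sigma_W\ge1$.

**Assumption 3.5**: With probability at least $1-\alpha$,
$$\max_j|\hat\pi_j-\pi_j^*|_2\le c_0r_n,\qquad\max_j|\hat\pi_j-\pi_j^*|_1\le c_0\sqrt{k_1}\,r_n.$$

**Remarks.** These are the conditions of Zhu (2013), without support recovery. The condition on $u_i$ adds nothing, since $\sigma_u=\sigma_\epsilon+\sigma_\eta|\beta^*|_1$ is always admissible. If the whole vector $(\eta_{ij})_j$ is $\sigma_\eta$-sub-Gaussian, one may take $\sigma_u=\sigma_\epsilon+\sigma_\eta|\beta^*|_2$.

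Assumption 3.5 combines Zhu's Assumptions 3.5a and 3.5b, and Corollary 3.4 verifies it for the Lasso. If only the $l_1$-bound is available, it holds with $k_1^2$ in place of $k_1$. Both stages may use the same sample.

Throughout, let
$$\lambda_0=\sigma_u\Big(\sqrt{\log p/n}+r_n^2\Big).$$

**Theorem 3.2** (Additive upper bound on the $l_2$-error). Suppose Assumptions 1.1, 3.1–3.3 and 3.5 hold. Let $B\ge|\beta^*|_1$ and $\lambda_n\asymp\lambda_0+Br_n^2$. With probability at least $1-\alpha-1/p$, every solution of (3) satisfies
$$|\hat\beta-\beta^*|_2\ \lesssim\ Br_n+\Psi(\lambda_0)\ \lesssim\ (B+\sigma_u)\sqrt{\frac{k_1\ell}n}+\sigma_u\sqrt{\frac{k_2\log p}n}.\tag{11}$$

The only sample-size condition is $k_1\ell\le n$. Take $B=|\beta^*|_1\gtrsim\sigma_\epsilon$. Then the first term improves on Zhu's Theorem 3.3 by a factor $\sqrt{k_2}$, and on Zhu's Theorem 3.2 by a factor $\sqrt{k_1k_2}$. If $B$ and $\sigma_\epsilon$ are bounded and $k_1\ell\lesssim k_2\log p$, the estimator has the rate $\sqrt{k_2\log p/n}$ of the Lasso with exogenous regressors.

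Assumption 3.4 limits the dependence between the instruments of different equations. It allows a smaller norm of $\beta^*$.

**Theorem 3.3** (An improved dependence on $\beta^*$). Suppose Assumptions 1.1 and 3.1–3.5 hold, $\sigma_Wr_n\le c$, and $k_2\log p\le cn$. Let
$$B\ge|\beta^*|_{[\sigma_W]}+\sigma_Wr_n|\beta^*|_1,\qquad\lambda_n\asymp\lambda_0+Br_n\Big(\sqrt{\log p/n}+\sigma_Wr_n^2\Big).$$
With probability at least $1-\alpha-1/p$, every solution of (3) satisfies
$$|\hat\beta-\beta^*|_2\lesssim Br_n+\Psi(\lambda_0).$$

When $k_2r_n^2\le1$, one may take $B=2\sigma_W|\beta^*|_2$. For bounded $\sigma_W$, the factor $\sqrt{k_2}|\beta^*|_1$ in (4) thus becomes $|\beta^*|_2$. This gains a factor $k_2$ when the non-zero coefficients are of equal size.

The next two results use the first-stage Lasso
$$\hat\pi_j\in\arg\min_\pi\ \tfrac12\|X_j-Z_j\pi\|_n^2+\lambda_{1n}|\pi|_1,\qquad\lambda_{1n}\asymp\sqrt{\ell/n}.\tag{12}$$

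**Corollary 3.4** (Approximate sparsity in both stages). Let $\max_j\sum_l|\pi_{jl}^*|^{q_1}\le R_1$ and $\sum_j|\beta_j^*|^{q_2}\le R_2$, where $q_1,q_2\in[0,1]$ and $R_1\ge1$. Set $k_1=\lceil R_1(n/\ell)^{q_1/2}\rceil$. Suppose Assumptions 1.1 and 3.1–3.3 hold, the covariance of each $\mathbf z_{ij}$ has eigenvalues above a fixed positive constant, and $r_n\le c$.

Then (12) satisfies Assumption 3.5 with $\alpha=1/p$. With the penalty of Theorem 3.2 and probability at least $1-2/p$,
$$|\hat\beta-\beta^*|_2\lesssim(B+\sigma_u)\sqrt{R_1}\Big(\frac\ell n\Big)^{\frac12-\frac{q_1}4}+\sqrt{R_2}\Big(\frac{\sigma_u^2\log p}n\Big)^{\frac12-\frac{q_2}4}.$$

A penalty of order $r_n$ would instead give the bound $r_n^{1-q_2/2}$, in which the exponents of the two stages multiply. For $q_1=q_2=1$ and fixed radii, the corollary replaces $(\ell/n)^{1/8}$ by $(\ell/n)^{1/4}$.

**Theorem 3.5** (Common instruments). Suppose Assumptions 1.1, 3.2 and 3.3 hold and $\ell\le n$. Suppose all $Z_j$ equal one matrix $Z$, and $\max_j|\pi_j^*|_1\le L$ with $L\ge1$. Use (12), and let $B\ge|\beta^*|_1$ and $\lambda_n\asymp L(\sigma_\epsilon+B)\sqrt{\ell/n}$. With probability at least $1-1/p$,
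$$|\hat\beta-\beta^*|_2\lesssim\Psi(\lambda_n)\lesssim L(\sigma_\epsilon+B)\sqrt{k_2\ell/n}.$$

This is a random-design version of the setting of Lin, Feng, and Li (2015). The factor $\sqrt{k_1}$ in their rates is removed. Neither exact sparsity of $\pi_j^*$ nor a restricted eigenvalue condition on $Z$ is needed.

### 3.2 Variable-selection consistency

**Theorem 3.6** (Selection). Write $K=J(\beta^*)$ and $\Sigma=\Sigma_{X^*}$. Each statement holds with probability at least $1-\alpha-1/p$.

(a) In the setting of Theorem 3.2 or 3.3, let $E_n$ be the error bound, including its constant. If $\min_{j\in K}|\beta_j^*|>2E_n$, then $\{j:|\hat\beta_j|>E_n\}=K$.

(b) Suppose Assumptions 1.1, 3.1–3.3 and 3.5 hold, and $\|\Sigma_{K^cK}\Sigma_{KK}^{-1}\|_\infty\le1-\phi$ for some $\phi\in(0,1]$. If $\lambda_n\ge C\phi^{-1}(\lambda_0+|\beta^*|_1r_n)$, then every solution of (3) satisfies
$$J(\hat\beta)\subseteq K,\qquad|\hat\beta-\beta^*|_\infty\le2\|\Sigma_{KK}^{-1}\|_\infty\lambda_n.$$

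Part (a) needs no incoherence condition. Part (b) dispenses with the conditions $k_2^3\log p=O(n)$ and $k_1k_2^2\ell=o(n)$ in Zhu's Theorem 3.8, although it does not assert that the solution is unique.

## 4 Lower bounds

In this section the first stage is fitted equation by equation: $\hat\pi_j=F(X_j,Z_j)$ for a measurable rule $F$. Fix an integer $k\ge1$ and assume throughout that
$$2\le k_1\le d^{1/3},\qquad65k\le p\le d/2,\qquad r_n\le1.$$

Fix any $\beta^\circ$ with $|\beta^\circ|_0\le k$, any $\sigma_\epsilon>0$, and any $\omega\in[2,\infty]$. Define
$$\sigma_\circ^2=\sigma_\epsilon^2+|\beta^\circ|_2^2,\qquad\bar\omega=\min(\omega,1/r_n),\qquad\rho_n=r_n|\beta^\circ|_{[\bar\omega]}+\sigma_\circ\sqrt{\frac{k\log(p/k)}n}.$$
Let $\mathcal P$ be the class of centered Gaussian models (1)–(2) with the following properties.

1. $\mathbf z_{ij}\sim N(0,I_d)$, $|\pi_j^*|_0\le k_1$, and the eigenvalues of $\Sigma_{X^*}$ lie in $[1/2,2]$.
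2. Assumption 3.4 holds with $\sigma_W=\omega$. This is no restriction if $\omega=\infty$.
3. The errors are independent of the instruments, with $\operatorname{var}\eta_{ij}\le1$, $\operatorname{var}\epsilon_i=\sigma_\epsilon^2$ and $\operatorname{var}u_i\le\sigma_\circ^2$.
4. $|\beta^*-\beta^\circ|_0\le k$ and $|\beta^*-\beta^\circ|_2\le\rho_n$.

A bound for arbitrary second stages must restrict $F$, since otherwise $F$ could simply pass $X_j$ on. I require only that it behave properly when there is a single strong instrument.

**Definition 4**: Let $Q_l$ be the law of $(x,Z)$ when $Z\in\mathbb R^{n\times d}$ has i.i.d. standard normal entries, $g$ is its $l$th column, and $x=g+\xi$ with $\xi\sim N(0,I_n)$ independent of $Z$. The rule $F$ is *conservative* if there is a function $f$ such that
$$Q_l\big\{F(x,Z)=f(g,g^Tx)\,e_l\big\}\ge1-p^{-3}\quad\text{for every }l.$$

The Lasso (12) is conservative. Indeed, the residual from the Lasso of $x$ on $g$ alone has norm at most $|x|_2$ and is independent of the other columns. With probability at least $1-p^{-3}$, its inner products with those columns are therefore all below $n\lambda_{1n}$ in absolute value. The one-variable fit is then the unique solution of (12). Least squares refitting after the Lasso is conservative for the same reason.

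**Theorem 4.1** (Any second stage). If $F$ is conservative, every estimator $\tilde\beta=\tilde\beta(y,\hat X)$ satisfies
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big\{|\tilde\beta-\beta^*|_2\ge c\min(\sigma_\epsilon,\rho_n)\big\}\ge\tfrac14,$$
where $c>0$ is universal. For $\omega=\infty$, the supremum may be restricted to models with common instruments.

**Corollary 4.2** (Optimality of the two-stage Lasso). Suppose also that $k\le\sqrt p$, $kr_n^2\le c$, and $\rho_n\le\sigma_\epsilon\le|\beta^\circ|_2$. Then (12) and (3), with one penalty for the whole class, give $|\hat\beta-\beta^*|_2\le C\rho_n$ with probability at least $1-2/p$ under every $\mathbb P\in\mathcal P$.

Under these conditions, $\rho_n$ is therefore the exact order of the minimax error among the procedures of Theorem 4.1, at each $\beta^\circ$ and for each $\omega$.

Theorem 4.1 itself does not require $kr_n^2$ to be small. For $\beta^\circ=e_1$ and $\sigma_\epsilon=1$, it gives the rate $\sqrt{(k_1\log d+k\log(p/k))/n}$, truncated at one. In the models with separate instruments used in its proof, each coefficient vector then has at most two entries of size at most one. The remaining non-zero entries have size at most $C\sqrt{\ell/n}$. Take $d=2p=2n^2$, with $k_1$ of order $(n/\ell)^{q_1/2}$ and $k$ of order $(n/\ell)^{q_2/2}$. The coefficient vectors lie in $l_{q_1}$- and $l_{q_2}$-balls of fixed radius, so both exponents in Corollary 3.4 are optimal for these procedures.

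The last result drops conservativeness and keeps the Lasso in the second stage.

**Theorem 4.3** (Any accurate first stage). Let $\omega=\infty$, and let $F$ satisfy Assumption 3.5 with $\alpha\le1/4$ throughout $\mathcal P$. Suppose $k_1\ge C$, $r_n\le c$, $k\le\min(d^{1/4},r_n^{-2})$, and $\sigma_\epsilon\le|\beta^\circ|_1$. Take $\sigma_u=\sigma_\circ$.

There is a model in $\mathcal P$ under which, with probability at least $1/2$, every solution of (3) with any $\lambda_n\ge C(\lambda_0+|\beta^\circ|_1r_n^2)$ satisfies
$$|\hat\beta-\beta^*|_2\ge|\beta^\circ|_1r_n/80.$$

## 5 Conclusion and extensions

The product of the two sparsity levels in earlier bounds results from penalizing the second stage too heavily. With a penalty that is quadratic in the first-stage error, the two errors add, and Section 4 shows that both terms are needed. Three questions remain outside these results.

***Other estimators.*** The lower bounds concern procedures that fit the first-stage equations separately and pass on only fitted values. They are not minimax bounds over all functions of the data. The hard models even have exogenous regressors, so the loss comes from the two-stage structure.

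***Second-order terms.*** When $k_2r_n^2$ is large, the terms containing $r_n^2$ may dominate the bound of Theorem 3.3. I have not shown that they are necessary.

***Tuning.*** The penalties use upper bounds on $\sigma_u$, $k_1$ and a norm of $\beta^*$. When $(\sigma_u+B)r_n^2\lesssim\sigma_u\sqrt{\log p/n}$, the penalty of Theorem 3.2 reduces to the usual Lasso choice $\sigma_u\sqrt{\log p/n}$. A fully adaptive choice outside this range is left open.

## 6 Appendix: Proofs

I use two standard facts.

*Bernstein's inequality* (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Let $(U_i,V_i)$ be i.i.d. pairs of sub-Gaussian variables with parameters $\sigma_U,\sigma_V$. With probability at least $1-2e^{-t}$,
$$\Big|\frac1n\sum_iU_iV_i-\mathbb EU_1V_1\Big|\le C\sigma_U\sigma_V\big(\sqrt{t/n}+t/n\big).$$

*Block decomposition.* Sort the entries of $b\in\mathbb R^N$ by decreasing magnitude and split them into blocks $b^{(0)},b^{(1)},\dots$ of size $m$. Then $\sum_{s\ge1}|b^{(s)}|_2\le|b|_1/\sqrt m$. In particular (cf. Plan and Vershynin, 2013),
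$$b\in\big(|b|_2+|b|_1/\sqrt m\big)\operatorname{conv}\mathbb K(m,N).\tag{13}$$

### 6.1 Lemma 3.1

Comparing the objective at $\hat\beta$ and at $\beta^*$ gives
$$\tfrac12\|\hat Xv\|_n^2\le a\|\hat Xv\|_n+\tfrac12\lambda_n|v|_1+\lambda_n\big(|\beta^*|_1-|\beta^*+v|_1\big).$$
For each $j$, $|\beta_j^*|-|\beta_j^*+v_j|\le2\min(|v_j|,|\beta_j^*|)-|v_j|$. Also $a\|\hat Xv\|_n\le a^2+\|\hat Xv\|_n^2/4$. These inequalities give (8).

Substituting (8) into (9),
$$\kappa|v|_2\le2a+\sqrt{8\lambda_nH}+2\tau a^2/\lambda_n+4\tau H.\tag{14}$$
For every $S$ we have $H\le\sqrt{|S|}\,|v|_2+|\beta^*_{S^c}|_1$. Hence
$$\sqrt{8\lambda_nH}\le\frac\kappa4|v|_2+\frac{8\lambda_n\sqrt{|S|}}\kappa+\sqrt{8\lambda_n|\beta^*_{S^c}|_1},$$
and the best $S$ makes the right side at most $\kappa|v|_2/4+8\Psi(\lambda_n)/\kappa$. Since $H\le\min(|\beta^*|_1,\sqrt{k_2}|v|_2)$, either alternative in the lemma gives $4\tau H\le4a+\kappa|v|_2/4$. Inserting both bounds in (14) proves (10). $\square$

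### 6.2 Lemmas 6.1 and 6.2

The first lemma is standard (cf. Loh and Wainwright, 2012). The second adapts the covering argument in Zhu (2013, Lemma 6.3), with convexity taking the place of support recovery.

**Lemma 6.1**: Let $A\in\mathbb R^{n\times N}$, $N\ge2$, have i.i.d. $\sigma$-sub-Gaussian rows whose covariance has smallest eigenvalue $\mu>0$. Let $t\ge\log N$ and $\kappa=\min(1,\sqrt{\mu/2})$. With probability at least $1-e^{-5t}$,
$$\kappa|b|_2\le\|Ab\|_n+C\sqrt{t/n}\,|b|_1\quad\text{for all }b,$$
where $C$ depends only on $\sigma$ and $\mu$.

**Proof.** Let $m=\lfloor cn/t\rfloor$ with $c$ small. If $m=0$, the claim follows from $|b|_2\le|b|_1$.

Otherwise, take a $1/4$-net of the unit sphere on each support of size $\min(m,N)$. This uses at most $(9N)^m\le e^{5mt}$ points. At each point, $\|Ab\|_n^2$ is within $\mu/4$ of its mean except with probability $2e^{-c'n}$. For small $c$, the total failure probability is at most $e^{-5t}$.

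Passing from the nets to the spheres at most doubles the deviation. Thus $\kappa|b|_2\le\|Ab\|_n\le2\sigma|b|_2$ for every $m$-sparse $b$. For general $b$, the block decomposition gives $\kappa|b|_2\le\|Ab\|_n+(1+2\sigma)|b|_1/\sqrt m$. $\square$

**Lemma 6.2**: Suppose Assumptions 3.1 and 3.2 hold. Each statement below holds with probability at least $1-p^{-5}$, simultaneously for all $v_1,\dots,v_p$ with $|v_j|_2\le1$ and $|v_j|_1\le\sqrt{k_1}$.

(a) $\max_j\|Z_jv_j\|_n\le C$.

(b) Under Assumption 3.4, $\|\sum_jb_jZ_jv_j\|_n\le C\sigma_W(|b|_2+r_n|b|_1)$ for all $b\in\mathbb R^p$.

**Proof.** For (b), let $m=\lceil r_n^{-2}\rceil$, so that $mk_1\ell\le2n$. The left side is convex in $b$ and in each $v_j$. By (13), it suffices to bound it by $C\sigma_W$ for $b\in\mathbb K(m,p)$ and $v_j\in\mathbb K(k_1,d)$.

In that case $\sum_jb_jZ_jv_j=Aw$ with $|w|_2\le1$. Here $A$ consists of at most $k_1$ columns from each of at most $m$ of the matrices $Z_j$. There are at most $(pd)^{mk_1}\le e^{4n}$ such matrices.

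Every unit vector indexed by the columns of $A$ can be written as $(b_jv_j)_j$ with $|b|_2=1$ and $v_j\in\mathbb K(k_1,d)$. So the rows of $A$ are $\sigma_W$-sub-Gaussian, and the same is true of $h^TAw$ for unit vectors $h,w$. Using $1/4$-nets for $h$ and $w$, the operator norm of $A$ exceeds $2\sigma_Wx$ with probability at most $9^{n+mk_1}e^{-x^2/2}$. With $x=C\sqrt n$, the union over all $A$ has probability at most $e^{-5n}\le p^{-5}$.

Part (a) is the same argument with $m=1$ and $\sigma_Z$ in place of $\sigma_W$. $\square$

### 6.3 Theorems 3.2 and 3.3

By Assumption 1.1 and Bernstein's inequality, each of the bounds
$$|X^{*T}u/n|_\infty\le C\sigma_u\sqrt{\log p/n},\qquad\max_j|Z_j^Tu/n|_\infty\le C\sigma_u\sqrt{\ell/n}$$
fails with probability at most $p^{-5}$. Work on the event where they hold together with Assumption 3.5, Lemma 6.1 for $X^*$ with $t=\log p$, and the applicable parts of Lemma 6.2. This event has probability at least $1-\alpha-5p^{-5}\ge1-\alpha-1/p$. On it,
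$$|\hat X^Tu/n|_\infty\le|X^{*T}u/n|_\infty+\max_j|\hat\pi_j-\pi_j^*|_1\,|Z_j^Tu/n|_\infty\le C\lambda_0.$$
So Lemma 3.1 applies with $\zeta=-D\beta^*$. Lemma 6.2(a) also gives
$$\|Db\|_n\le Cr_n|b|_1\quad\text{for all }b.\tag{15}$$

**Proof of Theorem 3.2.** Lemma 6.1 and (15) give (9) with $\tau=Cr_n$. Take $C$ large enough that $a=\tau B$ bounds $\|D\beta^*\|_n$. The first alternative of Lemma 3.1 holds.

Since $\lambda_n\gtrsim Br_n^2$, we have $\tau a^2/\lambda_n\lesssim Br_n$. By subadditivity and (6),
$$\Psi(\lambda_n)\lesssim\Psi(\lambda_0)+\sqrt{Br_n^2|\beta^*|_1}\le\Psi(\lambda_0)+Br_n.$$
The first inequality in (11) now follows from (10). The second follows from (6) and
$$\Psi(\lambda_0)\le\Psi\big(\sigma_u\sqrt{\log p/n}\big)+r_n\sqrt{\sigma_uB}.\qquad\square\tag{16}$$

**Proof of Theorem 3.3.** Put $\tau_0=\sqrt{\log p/n}$ and $\tau_1=\sigma_Wr_n^2$. Lemma 6.2(b) gives
$$\|Db\|_n\le C\sigma_Wr_n|b|_2+C\tau_1|b|_1.\tag{17}$$
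Combine this with Lemma 6.1, and absorb the $l_2$-term using $\sigma_Wr_n\le c$. This gives (9) with $\kappa$ halved and $\tau=C_1(\tau_0+\tau_1)$.

Let $b$ attain the minimum in (7) for $\beta^*$ and $\omega=\sigma_W$. Each $b_j$ lies between $0$ and $\beta_j^*$, so $|\beta^*-b|_1\le|\beta^*|_1$. Apply (15) to $b$ and (17) to $\beta^*-b$. After enlarging $C_1$, this gives $\|D\beta^*\|_n\le a:=2C_1Br_n$.

If $\tau_0\le\tau_1$, then $\tau|\beta^*|_1\le a$ by the definition of $B$. Otherwise $\tau\sqrt{k_2}\le2C_1\sqrt{k_2\log p/n}\le\kappa/16$. So one of the alternatives of Lemma 3.1 holds, and in either case (6) gives $\Psi(\tau a)\le a$. Since $\lambda_n$ is of order $\lambda_0+\tau a$, (10) yields $|v|_2\lesssim a+\Psi(\lambda_0)$. $\square$

### 6.4 Corollary 3.4 and Theorem 3.5

In both proofs, Bernstein's inequality gives $\max_j|Z_j^T\eta_j/n|_\infty\le\lambda_{1n}/2$ except with probability $p^{-5}$. Hence (8) applies to each first-stage regression with $a=0$.

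**Proof of Corollary 3.4.** Let $h=\sqrt{\ell/n}$. Lemma 6.1 with $t=2\ell$ and a union bound give (9) for all $Z_j$ with $\tau=Ch$, except with probability $p^{-5}$.

Fix $j$, and let $v=\hat\pi_j-\pi_j^*$ and $S=\{l:|\pi_{jl}^*|>h\}$. Then $|S|\le k_1$ and $|\pi^*_{j,S^c}|_1\le k_1h$, so $H\le\sqrt{k_1}(|v|_2+r_n)$. Inequality (14) becomes
$$|v|_2\lesssim\sqrt{r_n(|v|_2+r_n)}+r_n(|v|_2+r_n).$$
For $r_n\le c$ this implies $|v|_2\lesssim r_n$. Then (8) gives $|v|_1\le4H\lesssim\sqrt{k_1}r_n$. This is Assumption 3.5. The error bound follows from (11), (16) and (6). $\square$

**Proof of Theorem 3.5.** Work also on the event where $|Z^T\epsilon/n|_\infty\le C\sigma_\epsilon\sqrt{\ell/n}$ and Lemma 6.1 holds for $X^*$. By (8), $|\hat\pi_j|_1\le5L$. The optimality conditions for (12) give $|Z^T(X-\hat X)/n|_\infty\le\lambda_{1n}$, and hence $|Z^TD/n|_\infty\le3\lambda_{1n}/2$.

Since $y-\hat X\beta^*=(X-\hat X)\beta^*+\epsilon$,
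$$|\hat X^T(y-\hat X\beta^*)/n|_\infty\le5L\big(\lambda_{1n}B+C\sigma_\epsilon\sqrt{\ell/n}\big)\le\lambda_n/2.$$
So (8) applies to the second stage with $a=0$. It gives $\|\hat Xv\|_n^2\le8\lambda_nH$ and $|v|_1^2\le16H^2\le16BH$.

The matrix $(\hat X^T\hat X-X^{*T}X^*)/n=(X^{*T}D+D^T\hat X)/n$ has entries at most $9L\lambda_{1n}$ in absolute value. By Lemma 6.1,
$$|v|_2^2\lesssim\|\hat Xv\|_n^2+\Big(L\lambda_{1n}+\frac{\log p}n\Big)|v|_1^2\lesssim\lambda_nH\le\lambda_n\sqrt{|S|}\,|v|_2+\lambda_n|\beta^*_{S^c}|_1$$
for every $S$. Solving this quadratic inequality gives $|v|_2\lesssim\Psi(\lambda_n)$. $\square$

### 6.5 Theorem 3.6

Part (a) follows from $|\hat\beta-\beta^*|_\infty\le E_n$.

For (b), I use the primal-dual witness construction of Wainwright (2009). Add to the event of Section 6.3 the bound $|X^{*T}X^*/n-\Sigma|_\infty\le C\sqrt{\log p/n}$, which fails with probability at most $p^{-5}$. By (15) and the Cauchy–Schwarz inequality,
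$$|\hat X^T\hat X/n-\Sigma|_\infty\le Cr_n,\qquad|\hat X^T(y-\hat X\beta^*)/n|_\infty\le C(\lambda_0+r_n|\beta^*|_1).$$

Let $\beta^*+v$ minimize (3) among vectors supported on $K$. Inequality (8) with $a=0$ gives $|v|_1\le4|\beta^*|_1$. The score $s=\hat X^T(y-\hat X(\beta^*+v))/n$ therefore satisfies $|s+\Sigma v|_\infty\le\phi\lambda_n/4$.

Optimality gives $|s_K|_\infty\le\lambda_n$, so $|\Sigma_{KK}v_K|_\infty\le(1+\phi/4)\lambda_n$. This implies the stated bound on $|v|_\infty$, and also
$$|s_{K^c}|_\infty\le(1-\phi)(1+\phi/4)\lambda_n+\phi\lambda_n/4<\lambda_n.$$
Thus $\beta^*+v$ solves (3). All solutions have the same fitted values and hence the same score. So all of them vanish off $K$, and the argument above applies to each. $\square$

### 6.6 Theorem 4.1

The idea is to give the relevant regressors a weak first-stage component that cannot be detected from any one equation. The first stage omits these components, and their sum is confounded with the effect of another regressor.

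**Step 1: undetectable instruments.** This second-moment calculation is of the kind used by Ingster, Tsybakov, and Verzelen (2010) and Cai and Guo (2017).

Let $k'=k_1-1$. Among the last $\lfloor d/2\rfloor$ coordinates, take $k'$ disjoint blocks of size $m=\lfloor d/(2k')\rfloor\ge d/(4k')$. Draw a unit vector $\gamma$ by placing $1/\sqrt{k'}$ at an independent uniform position in each block.

For $l\le p$ and $|\vartheta|\le r_n/20$, modify $Q_l$ by setting $\xi=\vartheta Z\gamma+\sqrt{1-\vartheta^2}\,\xi'$, with $\xi'\sim N(0,I_n)$ independent of $Z$. Let $L_\gamma$ be the likelihood ratio of this law to $Q_l$. A row of $(\xi,Z)$ now has covariance $I+A_\gamma$, where $A_\gamma=\vartheta(e_0\gamma^T+\gamma e_0^T)$ and coordinate $0$ corresponds to $\xi$. Gaussian integration gives
$$\mathbb E_{Q_l}L_\gamma L_{\gamma'}=\det(I-A_\gamma A_{\gamma'})^{-n/2}=(1-\vartheta^2\gamma^T\gamma')^{-n}\le e^{2n\vartheta^2\gamma^T\gamma'}\le d^{N/100},$$
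where $N=k'\gamma^T\gamma'$. For independent draws $\gamma,\gamma'$, the variable $N$ is binomial with parameters $k'$ and $1/m$. Since $k'\le d^{1/3}$,
$$\mathbb E_{Q_l}(\mathbb E_\gamma L_\gamma)^2\le(1+d^{1/100}/m)^{k'}\le e^4,\tag{18}$$
$$\mathbb E_{Q_l}\big|\mathbb E_\gamma(\gamma L_\gamma)\big|_2^2\le\mathbb E\Big[\frac N{k'}d^{N/100}\Big]\le e^4\frac{d^{1/100}}m\le Cd^{-0.65}.\tag{19}$$

**Step 2: the models.** Let $S=J(\beta^\circ)$ and fix $j_0\notin S$. Let $2\varrho$ attain the maximum in (7) for $\beta^\circ$ and $\bar\omega$. We may take $\varrho$ supported on $S$, with $\varrho_j\beta_j^\circ\ge0$. For $\theta\in[0,r_n/20]$, put $t=\theta\varrho$, so that $|t|_2\le1/40$. Fix $\gamma$ and a sign $s\in\{-1,1\}$.

One observation is generated as follows. Draw independent $\tilde z_1,\dots,\tilde z_p\sim N(0,I_d)$. Let $g_j$ be coordinate $j$ of $\tilde z_j$, and let $w=g_{j_0}$. Define the instruments $z_j$ by
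$$h_j=\varrho_jw+\sqrt{1-\varrho_j^2}\,\gamma^T\tilde z_j,\qquad z_j=\tilde z_j+\gamma(h_j-\gamma^T\tilde z_j).$$
For $j\notin S$, set $\pi_j^*=e_j$ and $\eta_j=0$. For $j\in S$, set $\pi_j^*=e_j+s\theta\gamma$ and $\eta_j\sim N(0,1-\theta^2)$. These errors and $\epsilon\sim N(0,\sigma_\epsilon^2)$ are drawn independently. Then
$$x_j=g_j\quad(j\notin S),\qquad x_j=g_j+st_jw+\nu_j\quad(j\in S),\tag{20}$$
where the $\nu_j\sim N(0,1-t_j^2)$ are independent of one another, of $\epsilon$, of all $g_j$, and of $(z_j)_{j\notin S}$.

Each $z_j$ is $N(0,I_d)$. The covariance of the stacked instruments differs from the identity only on the coordinates $(w,(h_j)_{j\in S})$. There it is a diagonal matrix with entries in $[0,1]$ plus $(1,\varrho_S)(1,\varrho_S)^T$. Its operator norm is thus at most $2+\omega^2/4\le\omega^2$, which gives Assumption 3.4.

Also, $\Sigma_{X^*}$ equals $(I+ste_{j_0}^T)(I+ste_{j_0}^T)^T$ plus a diagonal matrix with entries in $[0,\theta^2]$. Its eigenvalues therefore lie in $[1/2,2]$. So properties 1–3 of $\mathcal P$ hold whenever $\beta^*$ agrees with $\beta^\circ$ on $S$.

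For $\omega=\infty$ there is a version with one common $z\sim N(0,I_d)$. Let $g_j$ be coordinate $j$ of $z$ for $j\ne j_0$, and let $g_{j_0}=w=\gamma^Tz$. Define the regressors by (20), with $\eta_j=\nu_j$ for $j\in S$. Properties 1–3 again hold.

In both versions, equation $j\in S$ has the law from Step 1, with $\vartheta=s\theta$ or $\vartheta=st_j$. The rest of the proof applies to both.

**Step 3: what the second stage observes.** From now on, $g_j,w,\nu_j,\epsilon$ denote sample vectors in $\mathbb R^n$.

By (18) and the Cauchy–Schwarz inequality, the event in Definition 4 fails for a given $j\in S$ and sign $s$ with probability at most $e^2p^{-3/2}$, on average over $\gamma$. We have $2ke^2p^{-3/2}<0.1$. So, for a given $\theta$, we can fix $\gamma$ such that under each sign the event holds for all $j\in S$ with probability at least $0.9$.

On that event, $(y,\hat X)$ is a fixed function of
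$$T=\big(\mathcal G,\ y,\ (g_j^TX_j)_{j\in S}\big),\qquad\mathcal G=\big((g_j)_{j\le p},(Z_j)_{j\notin S}\big).$$
It therefore suffices to show that every estimator based on $T$ has the stated error with probability at least $0.35$ under one of the models.

Let $P_j$ be the orthogonal projection onto $g_j$, and define
$$\Phi(\mathcal G,\nu,\epsilon)=\Big(\mathcal G,\ \sum_{j\in S}\beta_j^\circ(g_j+\nu_j)+\epsilon,\ \big(g_j^T(g_j+\nu_j)\big)_{j\in S}\Big).$$
In each comparison below, the law of $(\mathcal G,\nu,\epsilon)$ is the same under all hypotheses. The statistic $T$ is obtained by applying $\Phi$ after a $\mathcal G$-measurable shift of $(\nu,\epsilon)$. By data processing, the Kullback–Leibler divergence between two laws of $T$ is at most the expected divergence between the shifted Gaussian laws.

**Step 4: the first-stage term.** Choose $\theta$ so that
$$b:=t^T\beta^\circ=\tfrac1{40}\min\big(\sigma_\epsilon,\ r_n|\beta^\circ|_{[\bar\omega]}\big).$$
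Under sign $s$, let $\beta^*=\beta^\circ-sb\,e_{j_0}$. Both models belong to $\mathcal P$.

The terms in $w$ cancel, so $y=\sum_{j\in S}\beta_j^\circ(g_j+\nu_j)+\epsilon$. Hence $T=\Phi(\mathcal G,\nu+s\mu,\epsilon+s\mu_0)$, where
$$\mu_j=t_jP_jw,\qquad\mu_0=-\sum_{j\in S}\beta_j^\circ\mu_j.$$
We have $\mathbb E|P_jw|_2^2=1$, and Minkowski's inequality gives $\mathbb E|\mu_0|_2^2\le b^2$. The divergence between the two laws of $T$ is therefore at most
$$\sum_{j\in S}\frac{2t_j^2}{1-t_j^2}+\frac{2b^2}{\sigma_\epsilon^2}\le\frac6{1600}.$$
By Pinsker's inequality, their total variation distance is below $0.05$. The two values of $\beta^*$ are $2b$ apart. So under one of the two models, the error is at least $b$ with probability at least $0.475$.

**Step 5: the second-stage term.** This step is a Fano argument, as in Raskutti, Wainwright, and Yu (2011). Take $\theta=0$ and
$$\varepsilon=c\min\Big(\sigma_\epsilon,\ \sigma_\circ\sqrt{k\log(p/k)/n}\Big).$$

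Choose $k$ disjoint blocks of size $q=\lfloor(p-k)/k\rfloor\ge64$ in $S^c$. A Hamming ball of radius $k/2$ in $\{1,\dots,q\}^k$ has at most $2^kq^{k/2}$ points. Greedy selection thus gives $M\ge(q/4)^{k/2}\ge4$ words at mutual distance at least $k/2$. Each word defines a vector $\delta$ with one entry $\varepsilon/\sqrt k$ in each block. These vectors have norm $\varepsilon$ and mutual distance at least $\varepsilon$, and $\log M\gtrsim k\log(p/k)$.

The model with $\beta^*=\beta^\circ+\delta$ belongs to $\mathcal P$. Put $G=\sum_j\delta_jg_j$. Then $T=\Phi(\mathcal G,\nu+\mu,\epsilon+\mu_0)$ with
$$\mu_j=\frac{\beta_j^\circ}{\sigma_\circ^2}(I-P_j)G,\qquad\mu_0=\frac1{\sigma_\circ^2}\Big(\sigma_\epsilon^2G+\sum_{j\in S}(\beta_j^\circ)^2P_jG\Big),$$
because $g_j^T\mu_j=0$ and $\sum_j\beta_j^\circ\mu_j+\mu_0=G$.

We have $\mathbb E|G|_2^2=n\varepsilon^2$, and $\mathbb E|P_jG|_2^2=\varepsilon^2$ for $j\in S$. The divergence from the law with $\delta=0$ is therefore at most
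$$\frac12\sum_{j\in S}\mathbb E|\mu_j|_2^2+\frac{\mathbb E|\mu_0|_2^2}{2\sigma_\epsilon^2}\le\frac{n\varepsilon^2}{\sigma_\circ^2}+\frac{\varepsilon^2}{\sigma_\epsilon^2}\le0.1\log M$$
for small $c$. By Fano's inequality, under some $\delta$ the error is at least $\varepsilon/2$ with probability at least $0.9-\log2/\log M\ge0.4$.

Finally, $\max(b,\varepsilon/2)\gtrsim\min(\sigma_\epsilon,\rho_n)$, so Steps 3–5 prove the theorem. $\square$

### 6.7 Corollary 4.2

Take $k_2=2k$ and $\sigma_u=\sigma_\circ$. Corollary 3.4 with $q_1=0$ and $R_1=k_1$ gives Assumption 3.5. Since $1/r_n\ge\sqrt{2k}$, we have $|\beta^\circ|_{[\bar\omega]}=|\beta^\circ|_{[\omega]}$. Hence
$$|\beta^*|_{[\omega]}\le|\beta^\circ|_{[\omega]}+\sqrt k\,\rho_n\le2\rho_n/r_n.$$

If $\omega\ge\sqrt{2k}$, the left side is $|\beta^*|_1$, and Theorem 3.2 applies with $B=2\rho_n/r_n$.

If $\omega<\sqrt{2k}$, the conditions of Theorem 3.3 follow from $kr_n^2\le c$. Taking $\varrho=\omega\operatorname{sign}(\beta^*)/\sqrt{2k}$ in (7) shows that $\omega r_n|\beta^*|_1\le|\beta^*|_{[\omega]}$. So that theorem applies with $B=4\rho_n/r_n$.

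In both cases,
$$\Psi(\lambda_0)\le\sigma_\circ\sqrt{2k\log p/n}+\sigma_\circ r_n\lesssim\rho_n,$$
because $\log p\le2\log(p/k)$ and $\sigma_\circ\le\sqrt2|\beta^\circ|_2$. $\square$

### 6.8 Theorem 4.3

Use the model with separate instruments from Step 2 of Section 6.6, with $\varrho=\operatorname{sign}(\beta^\circ)/2$, $\theta=r_n/20$ and $s=-1$. Let $b=r_n|\beta^\circ|_1/40$ and $\beta^*=\beta^\circ+be_{j_0}$. Since $kr_n^2\le1$, this model lies in $\mathcal P$.

*The first stage misses $\gamma$.* For $j\in S$, let $\Delta_j$ be the vector of absolute entries of $\hat\pi_j-e_j$, replaced by zero if its $l_2$-norm exceeds $(c_0+1)r_n$. It is a function of $(X_j,Z_j)$ alone. Averaging over $\gamma$ and using (19),
$$\mathbb E_\gamma\mathbb E[\gamma^T\Delta_j]=\mathbb E_{Q_j}\big[\mathbb E_\gamma(\gamma L_\gamma)^T\Delta_j\big]\le Cr_nd^{-0.32}.$$
Since $k\le d^{1/4}$, Markov's inequality gives a fixed $\gamma$ for which $\max_{j\in S}\gamma^T\Delta_j\le r_nd^{-0.05}$ except with probability $Cd^{-0.02}$. This probability is small because $d\ge k_1^3$. On the event of Assumption 3.5 no replacement by zero occurs. As $\gamma$ has non-negative entries and $\gamma_j=0$, it follows that
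$$\max_{j\in S}|\gamma^T\hat\pi_j|\le r_nd^{-0.05}.$$

*The fitted column $j_0$ is nearly orthogonal to $y$ and to the other columns.* Denote this column by $\hat w$. It is a function of $Z_{j_0}$. The response $y$ and the matrices $Z_j'=Z_j-\varrho_jw\gamma^T$, $j\ne j_0$, are independent of $Z_{j_0}$. Their entries are Gaussian, with variances at most $3|\beta^\circ|_1^2$ and $1$ respectively.

Intersect the preceding event with that of Section 6.3, and apply Gaussian tail bounds conditionally on $Z_{j_0}$. With total probability at least $1/2$, we also have $\|w\|_n\le2$, $1/2\le\|\hat w\|_n\le2$, and
$$|\hat w^Ty/n|\le C|\beta^\circ|_1\sqrt{\ell/n},\qquad\max_{j\ne j_0}|Z_j'^T\hat w/n|_\infty\le C\sqrt{\ell/n}.$$
Put $\varepsilon_0=d^{-0.05}+k_1^{-1/2}+r_n$. Since $\hat X_j=\varrho_j(\gamma^T\hat\pi_j)w+Z_j'\hat\pi_j$ and $|\hat\pi_j|_1\le1+C\sqrt{k_1}r_n$, we obtain
$$|\hat w^Ty/n|\le C\varepsilon_0r_n|\beta^\circ|_1,\qquad\max_{j\ne j_0}|\hat w^T\hat X_j/n|\le C\varepsilon_0r_n.$$

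*The second stage underestimates $\beta_{j_0}^*$.* For every penalty in the stated range, (8) with $a=Cr_n|\beta^*|_1$ gives $|\hat\beta|_1\lesssim|\beta^*|_1\le2|\beta^\circ|_1$. If $\hat\beta_{j_0}>0$, the optimality condition for this coordinate is $\hat w^T(y-\hat X\hat\beta)/n=\lambda_n>0$. Therefore
$$\|\hat w\|_n^2\,\hat\beta_{j_0}\le|\hat w^Ty/n|+|\hat\beta|_1\max_{j\ne j_0}|\hat w^T\hat X_j/n|\le C\varepsilon_0r_n|\beta^\circ|_1.$$
For $k_1$ large and $r_n$ small, this forces $\hat\beta_{j_0}\le b/2$. The same inequality is trivial if $\hat\beta_{j_0}\le0$. Since $\beta_{j_0}^*=b$, the error is at least $b/2$. $\square$

## References

Belloni, A., D. Chen, V. Chernozhukov, and C. Hansen (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica* 80, 2369–2429.

Belloni, A., C. Hansen, and W. Newey (2017). High-dimensional linear models with many endogenous variables. arXiv:1712.08102.

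Bickel, P., Y. Ritov, and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37, 1705–1732.

Cai, T. T., and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45, 615–646.

Gautier, E., and A. Tsybakov (2011). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454v3.

Gold, D., J. Lederer, and J. Tao (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217, 79–111.

Herman, M., and T. Strohmer (2010). General deviants: an analysis of perturbations in compressed sensing. *IEEE Journal of Selected Topics in Signal Processing* 4, 342–349.

Ingster, Y., A. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics* 4, 1476–1526.

Lin, W., R. Feng, and H. Li (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110, 270–288.

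Loh, P., and M. Wainwright (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40, 1637–1664.

Negahban, S., P. Ravikumar, M. Wainwright, and B. Yu (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science* 27, 538–557.

Niu, Z., Y. Gu, and W. Li (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.

Plan, Y., and R. Vershynin (2013). One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics* 66, 1275–1297.

Raskutti, G., M. Wainwright, and B. Yu (2011). Minimax rates of estimation for high-dimensional linear regression over $l_q$-balls. *IEEE Transactions on Information Theory* 57, 6976–6994.

Rosenbaum, M., and A. Tsybakov (2010). Sparse recovery under matrix uncertainty. *Annals of Statistics* 38, 2620–2651.

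Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $l_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.

Zhu, Y. (2015, 2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. MPRA Paper 65703 (2015); *Journal of Econometrics* 202 (2018), 196–213.
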